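# Exact confidence regions from CVaR-constrained regression with exchangeable errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear regression with constraints on the Conditional Value-at-Risk (CVaR) of the residuals returns a different fit for each choice of levels and thresholds. The set of all slope vectors that can arise in this way is identified and shown to be an exact confidence region. For exchangeable errors without ties and a design in general position, its coverage depends only on the sample size $n$ and the number of covariates, and is given by Stirling numbers. Under the same conditions, with one covariate and $m$ dividing $n$, the quantile regression slopes at levels $1/m,\dots,(m-1)/m$ cut the line into $m$ intervals, each containing the true slope with probability exactly $1/m$. With $p$ nuisance regressors, the range of these slopes misses the true coefficient on a given side with probability at most $1/m+5p/n$. This bound allows arbitrary errors, but requires $n\ge 10pm$ and a covariate of interest that is linear in the others up to independent normal noise. The order $p/n$ cannot be improved.

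*JEL classification:* C12; C14; C21; C61

*Keywords:* Conditional value-at-risk; Constrained regression; Quantile regression; Distribution-free inference; Random walk bridge

## 1. Introduction

A forecaster who wants protection against large errors must say how much protection, and against which part of the distribution. In the method of Trindade et al. (2007), this is done by fitting a linear model under one or more bounds on the CVaR of the residuals. Each bound has a level and a threshold, and the data dictate neither. It is natural to try many choices, and to trust a conclusion such as the sign of a slope if it survives them all. Plots of quantile regression coefficients against the level are often read in the same way. Since every fit uses the same observations, it is not evident that such agreement has any definite statistical weight.

Most of the theory concerns one fit at a time. Trindade et al. (2007) determine when the constrained estimator is consistent. Bassett et al. (2004) and Rockafellar et al. (2008) relate CVaR to the quantile regression of Koenker and Bassett (1978). Zou and Yuan (2008) combine equally spaced levels into one estimator, and Feng et al. (2024) find the convex loss with the smallest asymptotic variance. The idea of reporting the whole set of estimates generated by a family of loss functions goes back at least to Gilstein and Leamer (1983), who used it to assess fragility.

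In this paper we ask which slopes CVaR constraints can produce, and how likely it is that the true slopes are among them. For exchangeable errors and a design in general position, the probability has a closed form that is free of both the error law and the design. A companion result for one covariate says that, when $n$ is a multiple of 20, the smallest and largest of the quantile regression slopes at levels $5\%,10\%,\dots,95\%$ form an exact 90% confidence interval.

Exact inference in regression is available from rank tests, from the pivotal method of Chernozhukov et al. (2009), and from the permutation test of Lei and Bickel (2021). These methods invert a test statistic. Intervals whose endpoints are themselves point estimates were obtained from subsamples by Hartigan (1969) and Kuchibhotla et al. (2024), and, asymptotically, from neighbouring regression quantiles by Zhou and Portnoy (1996). The closest precedent we know is Galton's two-sample statistic, which counts the positive differences between corresponding order statistics and is uniform under the null hypothesis (Hodges, 1955). Our results carry this phenomenon over to regression and to several covariates. The counting needed for the exact statements is due to Sparre Andersen (1953) and Kabluchko et al. (2017), and our contribution there is the reduction to it. Nuisance covariates destroy the symmetry behind that counting, and to treat them we prove a persistence inequality for perturbed Gaussian bridges.

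Section 2 describes the attainable slopes, and Section 3 computes their coverage. Section 4 treats single coefficients in the presence of nuisance covariates, and finds the large-sample shape of the region. Section 5 evaluates the formula for the NDX and SPX models of Trindade et al. (2007).

## 2. Linear regression with several CVaR constraints

Consider the model

$$Y_i=\beta_0^*+x_i'b^*+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $x_i\in\mathbb R^k$, and let $X$ be the matrix with rows $x_i'$. For $v\in\mathbb R^n$ with mean $\bar v$, and $\alpha\in(0,1)$, the empirical CVaR is

$$\mathrm{CVaR}_\alpha(v):=\min_t\Big\{t+\frac1{n(1-\alpha)}\sum_i[v_i-t]^+\Big\}.$$

Let $\rho\ge0$ be convex and vanish only at zero, and put $e_i:=Y_i-\beta_0-x_i'b$. Given a finite set of levels $\Lambda\subset(0,1)$ and thresholds $\eta_\alpha$, the constrained regression problem is

$$\min_{\beta_0,b}\ \sum_i\rho(e_i)\quad\text{s.t.}\quad \mathrm{CVaR}_\alpha(e)\le\eta_\alpha,\quad\alpha\in\Lambda.\tag{2}$$

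Following Trindade et al. (2007), we call the cases $\rho(t)=|t|$ and $\rho(t)=t^2$ the $CL_1$ and $CL_2$ problems. Over-predictions are controlled by constraining $-e$ instead of $e$.

To separate the slopes from the intercept, let $\rho_\alpha(t):=[t]^+-(1-\alpha)t$ be the check function, and set

$$T_\alpha(v):=\min_t\sum_i\rho_\alpha(v_i-t),\qquad D_\alpha(b):=T_\alpha(Y-Xb).$$

The function $D_\alpha$ is convex and piecewise linear, and its minimizers are the quantile regression slopes at level $\alpha$. Directly from the definitions,

$$\mathrm{CVaR}_\alpha(e)=\bar e+\frac{D_\alpha(b)}{n(1-\alpha)},\qquad \mathrm{CVaR}_\alpha(-e)=-\bar e+\frac{D_{1-\alpha}(b)}{n(1-\alpha)}.\tag{3}$$

In terms of the order statistics $v_{(1)}\le\dots\le v_{(n)}$,

$$T_{j/n}(v)=\sum_{i>j}(v_{(i)}-\bar v),\qquad j=0,\dots,n,\tag{4}$$

and $T_\alpha(v)$ is linear in $\alpha$ between these levels.

Call $b$ *efficient* at the levels $\Lambda$ if no $\tilde b$ satisfies $D_\alpha(\tilde b)<D_\alpha(b)$ for all $\alpha\in\Lambda$. By (3), this means that no fit with the same mean residual has smaller CVaR at every level. Write $\mathcal E_m$ for the set of slopes that are efficient at the levels $1/m,\dots,(m-1)/m$. The following proposition is proved in Appendix A.

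**Proposition 1 (Attainable slopes).** *For any data and any nonempty finite $\Lambda$:*

*(i) $b$ is efficient if and only if it minimizes some convex combination of the functions $D_\alpha$, $\alpha\in\Lambda$.*

*(ii) $b$ is efficient if and only if, for some thresholds, it is the slope of a solution of the $CL_1$ problem whose residuals are all negative.*

*(iii) For any $\rho$ as above and any finite collection of CVaR constraints on $e$ and $-e$, the slope of every solution lies in $\mathcal E_n$.*

**Remark 2.** By (ii) and (iii), $\mathcal E_n$ is exactly the set of slopes that the method can return. It contains every unconstrained estimator with a loss of the above type. By (i), $\mathcal E_m$ consists of the weighted composite quantile regression slopes at the levels $j/m$, and in particular contains the quantile regression slopes at these levels.

## 3. Exact coverage

We use two conditions. The first concerns the sampling.

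**(E)** The errors are distinct with probability one (w.p.1). Either they are exchangeable given $X$, or the rows of $X$ are exchangeable and independent of the errors.

No moments, symmetry or density are required, and the second alternative permits any dependence among the errors. The other condition says that the design is in general position.

**(G)** W.p.1, for every partition of the observations into $k+1$ nonempty groups, the group means of the $x_i$ are affinely independent.

This holds if the $x_i$ are independent and none of them gives positive probability to an affine hyperplane, since the group means then have the same two properties.

Define the unsigned Stirling numbers of the first kind by $t(t+1)\cdots(t+m-1)=\sum_j s(m,j)t^j$, and let

$$c(m,k):=1-\frac2{m!}\big\{s(m,k)+s(m,k-2)+s(m,k-4)+\cdots\big\}.\tag{5}$$

For example,

$$c(m,1)=1-\frac2m,\qquad c(m,2)=1-\frac2m\Big(1+\frac12+\dots+\frac1{m-1}\Big).$$

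The two theorems of this section are proved in Appendix B.

**Theorem 3 (Exact coverage).** *Assume (E) and (G), and let $m\ge k+1$ divide $n$. Then*

$$\mathrm{Prob}(b^*\in\mathcal E_m)=c(m,k).\tag{6}$$

*W.p.1 on this event, there are $k+1$ levels of the form $j/m$ at which suitable thresholds make $b^*$ the unique optimal slope of the $CL_1$ problem. The same is true of the $CL_2$ problem.*

Taking $m=n$ answers the question of the introduction. For either loss, some choice of CVaR constraints returns the true slopes with probability exactly $c(n,k)$.

**Remark 4.** If (G) fails, the coverage is at least $c(m,k)$. The assumption that $m$ divides $n$ can be dropped by drawing the $m-1$ levels at random, without replacement and independently of the data, from $1/n,\dots,(n-1)/n$.

With one covariate we can also say where in the region the true slope lies.

**Theorem 5 (One covariate).** *Assume (E) and (G) with $k=1$, and let $m\ge2$ divide $n$. W.p.1 the quantile regression slopes $\hat b_1,\dots,\hat b_{m-1}$ at the levels $j/m$ are unique and differ from $b^*$. The number of them lying below $b^*$ is uniformly distributed on $\{0,\dots,m-1\}$. Hence their order statistics satisfy*

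$$\mathrm{Prob}\big(\hat b_{(r)}<b^*<\hat b_{(m-r)}\big)=1-\frac{2r}m,\qquad 1\le r<m/2.\tag{7}$$

In the language of Hartigan (1969), these slopes are typical values for $b^*$, although each is computed from the full sample.

## 4. Quantile regression with nuisance covariates

Interest often centres on one coefficient. Let $x\in\mathbb R^n$ be the corresponding column of the design. Let $Z$ be the $n\times p$ matrix of the remaining regressors, with the constant vector in its column space. We write

$$Y=b^*x+w,\qquad x=Z\gamma+\xi,\tag{8}$$

where $\gamma$ is unknown, and $\xi_1,\dots,\xi_n$ are independent identically distributed (iid) and independent of $(Z,w)$. The pair $(Z,w)$ is arbitrary. Thus $w$ may depend nonlinearly on $Z$, and may be heteroscedastic, serially dependent or without moments. Let $\hat b(\alpha)$ be the coefficient of $x$ in any quantile regression fit of $Y$ on $(x,Z)$ at level $\alpha$, and put $\hat b_j:=\hat b(j/m)$, where $m\ge2$.

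**Theorem 6 (The cost of nuisance covariates).** *In model (8):*

*(i) If the $\xi_i$ are normal with positive variance and $n\ge10pm$, then*

$$\mathrm{Prob}\Big(\min_{1\le j<m}\hat b_j>b^*\Big)\le\frac1m+\frac{5p}n.\tag{9}$$

*(ii) If the $\xi_i$ have a fixed law with finite positive variance, $m$ is fixed and $p/n\to0$, then the upper limit of this probability is at most $1/m$.*

*(iii) If $n/p\ge4$ is an integer congruent to 1 modulo 3, there is a pair $(Z,w)$ for which, with normal $\xi_i$ and $m=3$, this probability is at least $1/3+p/(11n)$.*

*The same statements hold for the event $\max_j\hat b_j<b^*$.*

The proof is given in Appendix C. Part (ii) shows that the range of the $\hat b_j$ keeps asymptotic coverage at least $1-2/m$ whenever $p=o(n)$, and part (iii) shows that this condition cannot be relaxed. For comparison, the normal approximation to a quantile regression coefficient in He and Shao (2000) asks for roughly $p^3=o(n)$, under different assumptions on the design and errors.

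**Remark 7.** The constant in (9) does not depend on $m$, so the whole coefficient curve can be treated. For normal $\xi_i$,

$$\mathrm{Prob}\big(\hat b(\alpha)>b^*\text{ for all }\alpha\in(0,1)\big)\le\frac{20p}n.\tag{10}$$

This is trivial if $n<20p$. Otherwise take $m=\lfloor n/(10p)\rfloor$ in (9), for which $1/m\le15p/n$. Appendix C gives designs for which the probability in (10) equals $p/n$.

We next return to model (1), and describe the size of the region and the coverage of its projections. The proof is in Appendix D.

**Theorem 8 (Shape and projections).** *Fix $k$ and $m\ge2$. Suppose that the $x_i$ are iid with nonsingular covariance $\Sigma$. Suppose also that the errors are iid and independent of $X$, with a density $f$ that is positive and continuous at each of its $j/m$-quantiles $q_j$. Let $\mathbb B$ be a standard Brownian bridge in $\mathbb R^k$. Then $\sqrt n(\mathcal E_m-b^*)$ converges in distribution, in the Hausdorff metric, to*

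$$\mathrm{conv}\big\{\Sigma^{-1/2}\mathbb B(j/m)/f(q_j):1\le j<m\big\}.\tag{11}$$

*Moreover, for every $d\times k$ matrix $R$ of rank $d\le m-1$,*

$$\mathrm{Prob}(Rb^*\in R\,\mathcal E_m)\to c(m,d).\tag{12}$$

The region thus has diameter of order $n^{-1/2}$, and each projection has, in the limit, the level appropriate to its own dimension.

**Remark 9.** In a heteroscedastic linear quantile model, under the usual regularity conditions, the limiting covariance of the fits at levels $\alpha\le\alpha'$ has the form $\alpha(1-\alpha')H_\alpha^{-1}\Omega H_{\alpha'}^{-1}$ (Koenker, 2005, Chapter 4). For one coefficient, the Cauchy–Schwarz inequality bounds the correlations by those of a Brownian bridge. By Slepian's inequality, the range of the $\hat b_j$ therefore has limiting coverage at least $1-2/m$ for any coefficient that does not vary with the level. We do not know whether the convex hull of the fits has the analogous property for $d\ge2$ coefficients.

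## 5. Case study: polynomial models for the NDX and SPX indices

Trindade et al. (2007) regress over-day returns on a polynomial of degree four in two overnight returns, using training sets of $n=432$ days. Table 1 evaluates (5) for this model and those of lower degree. Condition (G) holds for these designs if the pairs of overnight returns are independent and have densities.

**Table 1.** Probability, under (E) and (G), that some choice of CVaR constraints returns the true slopes when $n=432$.

| Degree | Number of slopes $k$ | $c(432,k)$ |
|---|---|---|
| 1 | 2 | 0.97 |
| 2 | 5 | 0.59 |
| 3 | 9 | 0.07 |
| 4 | 14 | below 0.005 |

For the last entry, write $c(n,k)=2\{s(n,k+2)+s(n,k+4)+\cdots\}/n!$ and evaluate the generating polynomial at $t=3$. This gives $c(n,k)\le(n+1)(n+2)/3^{k+2}$.

For the linear model, a property shared by all constrained slopes can be asserted with about 97% confidence. For the quartic model, the set of all constrained slopes almost never contains the truth. With probability above 0.995, some incorrect surface has the same mean residual as the true one and a smaller in-sample CVaR at every level. These figures are benchmarks and not a reanalysis of the data, since volatility clustering in both covariates and errors would violate (E).

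## Appendix A. Proof of Proposition 1

Part (i) is the theorem of the alternative for finitely many strict convex inequalities (Rockafellar, 1970, Theorem 21.1), applied to the functions $D_\alpha(\cdot)-D_\alpha(b)$.

For (ii), let $b$ be efficient. Choose the intercept so that all residuals $e_i$ are negative, and set $\eta_\alpha=\mathrm{CVaR}_\alpha(e)$. A feasible fit with slope $\tilde b$ and $\sum|\tilde e_i|<\sum|e_i|=-n\bar e$ would have mean residual greater than $\bar e$. By (3) it would satisfy $D_\alpha(\tilde b)<D_\alpha(b)$ for all $\alpha\in\Lambda$, which is impossible. So the fit is optimal.

Conversely, suppose that a solution has negative residuals and that $\tilde b$ improves on its slope at every level. Move the slope a short distance toward $\tilde b$, keeping the mean residual fixed. The residuals stay negative, the objective stays equal to $-n\bar e$, and by convexity all constraints become slack. A small increase in the mean residual now lowers the objective, a contradiction.

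For (iii), let $e$ be the residuals of a solution whose slope $b$ is not in $\mathcal E_n$. Some $\tilde b$ then has $D_\alpha(\tilde b)<D_\alpha(b)$ at the levels $j/n$, and hence at all $\alpha\in(0,1)$. Let $\tilde e$ be its residuals, with the intercept chosen to give mean $\bar e$. By (3), every constraint is slack at $\tilde e$. By (4) and the theorem of Rado (1952), $e$ is not constant and $\tilde e$ lies in the relative interior of the convex hull $P$ of the permutations of $e$.

The convex function $\Phi(v)=\sum\rho(v_i)$ equals $\Phi(e)$ at every vertex of $P$, while optimality gives $\Phi(\tilde e)\ge\Phi(e)$. It thus attains its maximum over $P$ at a relative interior point, and is constant on $P$. In particular $\sum\rho(e_i)=n\rho(\bar e)$, so $\rho$ is affine on $[\min e_i,\max e_i]$. Its slope there is nonzero, because $\rho$ has a unique minimizer. All coordinates of $\tilde e$ lie in the interior of this interval. A small change of intercept from $\tilde e$ is therefore feasible and lowers $\Phi$, a contradiction. $\square$

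## Appendix B. Proofs of Theorems 3 and 5

By a *bridge of length $m$* we mean the partial sums $S_0=0,S_1,\dots,S_m=0$ of $m$ exchangeable random vectors with sum zero. We use two known facts.

**(B1)** (Kabluchko et al., 2017, Theorem 2.1 and Proposition 2.12.) Consider a bridge in $\mathbb R^k$ of length $m\ge k+1$. If any $k$ of $S_1,\dots,S_{m-1}$ are linearly independent w.p.1, then $\mathrm{Prob}(0\in\mathrm{conv}\{S_1,\dots,S_{m-1}\})=c(m,k)$. Without the independence condition, the probability is at least $c(m,k)$.

**(B2)** (Sparre Andersen, 1953.) For a real bridge with $S_0,\dots,S_{m-1}$ distinct w.p.1, the number of positive $S_j$ is uniform on $\{0,\dots,m-1\}$. Indeed, a cyclic shift of the increments by $i$ places preserves their law and changes this number to $\#\{j<m:S_j>S_i\}$, which takes each possible value once as $i$ varies.

Let $\pi$ be the permutation that puts the errors in increasing order. Under either alternative in (E), the sequence $x_{\pi(1)},\dots,x_{\pi(n)}$ is exchangeable. Hence

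$$S_j:=\sum_{i\le jn/m}(x_{\pi(i)}-\bar x),\qquad j=0,\dots,m,$$

is a bridge. The ordering of the residuals is constant near $b^*$, so by (4) the function $D_{j/m}$ is affine there, with gradient $S_j$. Proposition 1(i) now gives

$$b^*\in\mathcal E_m\iff0\in\mathrm{conv}\{S_1,\dots,S_{m-1}\}.$$

Any $k$ of the indices $j$ cut the ordered sample into $k+1$ groups. The corresponding $S_j$ span the same space as the group means minus $\bar x$, and by (G) this is $\mathbb R^k$. Thus (B1) yields (6), as well as the first claim of Remark 4. For random levels the block sizes are exchangeable, hence so are the block sums, and the same proof applies.

Suppose now that $b^*\in\mathcal E_m$. By Carathéodory's theorem and linear independence, there is a set $J$ of $k+1$ indices such that the origin is interior to $\mathrm{conv}\{S_j:j\in J\}$. We impose constraints at these levels only.

For $CL_1$, choose the intercept and thresholds for $b^*$ as in the proof of Proposition 1(ii). Any optimal fit has mean residual at least $\bar e$, so its slope $b$ satisfies $D_{j/m}(b)\le D_{j/m}(b^*)$ for $j\in J$. By convexity $S_j'(b-b^*)\le0$ for $j\in J$, which forces $b=b^*$.

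For $CL_2$, use $(\bar e,b)$ as variables. The objective is $n\bar e^2$ plus the centred residual sum of squares, whose gradient at $b^*$ is $-2\sum_i(x_i-\bar x)\varepsilon_i$. Since the $S_j$, $j\in J$, positively span $\mathbb R^k$, there are $\lambda_j\ge0$ with

$$\sum_{j\in J}\frac{\lambda_jS_j}{n(1-j/m)}=2\sum_i(x_i-\bar x)\varepsilon_i.$$

Set $\bar e=-\sum\lambda_j/(2n)$, and take as thresholds the CVaR values at $(\bar e,b^*)$. By (3), the Karush–Kuhn–Tucker conditions hold there with multipliers $\lambda_j$. The objective is strictly convex by (G), so the solution is unique. This proves Theorem 3.

For Theorem 5, each linear piece of $D_{j/m}$ has slope equal to a sum of $x_i-\bar x$ over a nonempty proper subset of the sample. By (G) no such sum vanishes. Hence $D_{j/m}$ has a unique minimizer $\hat b_j$, and $S_0,\dots,S_{m-1}$ are distinct. Since $D_{j/m}'(b^*)=S_j\ne0$, we have $\hat b_j<b^*$ when $S_j>0$, and $\hat b_j>b^*$ when $S_j<0$. The result follows from (B2). $\square$

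## Appendix C. Proof of Theorem 6

Let $C_{jl}:=j(m-l)/m$ for $1\le j\le l<m$, extended symmetrically. This is the covariance of a Gaussian bridge, which by (B2) stays positive with probability $1/m$. Nuisance covariates will reduce the diagonal of $C$. The following lemma bounds the effect uniformly in $m$.

**Lemma 10.** *If $0\le\theta\le1/40$, then $C-\theta I$ is a covariance matrix, and $G\sim N(0,C-\theta I)$ satisfies*

$$\mathrm{Prob}(G_1>0,\dots,G_{m-1}>0)\le\frac{1+20\theta}m.$$

*Proof.* We first restore cyclic symmetry. Let $\zeta_0,\dots,\zeta_m$ be iid standard normal, and let $\bar\zeta$ be the mean of $\zeta_1,\dots,\zeta_m$. Put $B_j:=\sum_{i=1}^j(\zeta_i-\bar\zeta)$, extended with period $m$. Choose $\lambda\in[0,1/2]$ with $\lambda(1-\lambda)=\theta$, so that $\lambda\le0.026$, and define

$$W_j:=(1-\lambda)B_j+\lambda B_{j+1}.$$

For $1\le j<m$, the difference $W_{i+j}-W_i$ combines $j+1$ distinct increments of $B$ with weights $1-\lambda,1,\dots,1,\lambda$. Its variance is therefore $j-2\theta-j^2/m=C_{jj}-2\theta>0$. By polarization, $(W_j-W_0)_{1\le j<m}$ has covariance $C-\theta I-\theta\mathbf1\mathbf1'$. We may thus take

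$$G_j=W_j-W_0+\sqrt\theta\,\zeta_0.$$

Let $h(y):=\mathrm{Prob}(W_j-W_0>-y,\ 1\le j<m)$, and let $\Gamma$ be the gap between the two smallest of $W_0,\dots,W_{m-1}$. The law of the increments of $W$ is cyclically invariant, so

$$m\,h(-y)=\mathrm{Prob}(\Gamma>y),\qquad y\ge0.\tag{C.1}$$

In particular $h(0)=1/m$. The function $h$ is continuous, nondecreasing and log-concave (Prékopa, 1973). Hence there is $L\ge0$ with $h(y)\le e^{Ly}/m$ for all real $y$. Integrating (C.1) gives $L\le1/\mathbb E\Gamma$, and consequently

$$\mathrm{Prob}\big(\min_jG_j>0\big)=\mathbb E\,h(\sqrt\theta\,\zeta_0)\le\frac1m\exp\Big\{\frac\theta{2(\mathbb E\Gamma)^2}\Big\}.\tag{C.2}$$

It remains to bound $\mathbb E\Gamma$ from below. Let $i$ be the position of the minimum of $B$ over a period, let $\Gamma_0$ be the gap between its two smallest values, and let $A:=B_{i+1}-B_i$. Then $W_i=B_i+\lambda A$, while $W_j\ge B_i+(1-\lambda)\Gamma_0$ at every other position. Therefore

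$$\Gamma\ge(1-\lambda)\Gamma_0-\lambda A.\tag{C.3}$$

By cyclic invariance, $(\Gamma_0,A)$ has the law of $(\min_{1\le j<m}B_j,B_1)$ given that this minimum is positive.

Below, $j$ and $l$ range over $1,\dots,m-1$, and $\phi_l$ is the density of $B_l$. Given $B_l=0$, the path splits into independent bridges of lengths $l$ and $m-l$. By (B2),

$$\kappa_l:=\phi_l(0)\,\mathrm{Prob}(B_j>0\text{ for }j\ne l\mid B_l=0)=\frac{(2\pi C_{ll})^{-1/2}}{l(m-l)}.$$

Put $K:=m\sum_l\kappa_l=(2\pi)^{-1/2}\sum_lC_{ll}^{-3/2}$. The density of $\Gamma_0$ at $y>0$ is

$$m\sum_l\phi_l(y)\,\mathrm{Prob}(B_j>y\text{ for }j\ne l\mid B_l=y).$$

The conditional means of the $B_j$ are at most $y$, and their conditional covariance does not depend on $y$. This density is thus at most $K$, which gives $\mathbb E\Gamma_0\ge1/(2K)$.

Gaussian integration by parts and the symmetry $\kappa_l=\kappa_{m-l}$ give

$$\mathbb EA=m\,\mathbb E\big[B_1;\ \min_jB_j>0\big]=m\sum_lC_{1l}\kappa_l=\sum_l(m-l)\kappa_l=\frac K2.$$

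Finally, $t\mapsto\{t(m-t)/m\}^{-3/2}$ is convex, so

$$\sum_lC_{ll}^{-3/2}\le\int_{1/2}^{m-1/2}\Big\{\frac{t(m-t)}m\Big\}^{-3/2}dt=\frac{4\sqrt2\,(1-1/m)}{\sqrt{1-1/(2m)}}\le4\sqrt2.$$

Hence $K\le4/\sqrt\pi$, and (C.3) yields

$$\mathbb E\Gamma\ge(1-\lambda)\frac{\sqrt\pi}8-\frac{2\lambda}{\sqrt\pi}\ge0.186.$$

The right side of (C.2) is then at most $e^{15\theta}/m$. On $[0,1/40]$ we have $e^{15\theta}\le1+20\theta$, by convexity and $e^{3/8}<3/2$. $\square$

We turn to the theorem, and condition throughout on $(Z,w)$. Let $\alpha_j=j/m$. By linear programming duality, $\hat b_j$ minimizes

$$g_j(b):=\max\big\{a'(Y-bx):Z'a=0,\ a\in[\alpha_j-1,\alpha_j]^n\big\}.$$

Let $a_j$ be a vertex attaining this maximum at $b=b^*$, chosen as a function of $(Z,w)$. Up to centring, it is the vector of regression rank scores of Gutenbrunner and Jurečková (1992). Since $a_j'x=a_j'\xi$, we have $g_j(b)\ge g_j(b^*)-(b-b^*)a_j'\xi$. Consequently

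$$\hat b_j>b^*\ \Longrightarrow\ a_j'\xi\ge0.\tag{C.4}$$

The vector $v_j:=a_j+(1-\alpha_j)\mathbf1$ lies in $[0,1]^n$ and has coordinate sum $n(1-\alpha_j)$. Because $a_j$ is a vertex, at most $p$ coordinates of $v_j$ lie strictly between 0 and 1. Thus $\|v_j\|^2\ge n(1-\alpha_j)-p/4$, and $v_j'v_l\le n(1-\alpha_l)$ for $j\le l$. With $\theta:=pm/(4n)$, these inequalities become

$$\frac mn\|a_j\|^2\ge C_{jj}-\theta,\qquad\frac mn\,a_j'a_l\le C_{jl}.\tag{C.5}$$

Each $a_j'\xi$ has mean zero, since $a_j'\mathbf1=0$.

*Part (i).* Here $\theta\le1/40$. By (C.5), the correlations of the normal variables $a_j'\xi$ are at most those of $G$ in Lemma 10. The inequality of Slepian (1962) states that the probability of the positive orthant under a centred normal law is nondecreasing in the correlations. Together with (C.4) and the lemma, it bounds the probability in (9) by $(1+20\theta)/m=1/m+5p/n$.

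*Part (ii).* Take any deterministic sequence of pairs $(Z,w)$, and pass to a subsequence along which all $a_j'a_l/n$ converge. The coordinates of the $a_j$ are bounded by one in absolute value, so by the Lindeberg theorem $(a_j'\xi/\sqrt n)_j$ has a centred normal limit. Since $\theta\to0$, (C.5) shows that the limit has positive variances and correlations at most those of $C$. By Slepian's inequality and (B2), the upper limit of the conditional probability is at most $1/m$. The sequence was arbitrary, so the bound is uniform in $(Z,w)$ and may be integrated.

*Part (iii).* Let $Z$ consist of the indicators of $p$ groups of size $g=n/p$, and let $w$ have distinct coordinates. At each level $\alpha$ the dual solution $a$ at $b^*$ is unique. Within each group, $v=a+(1-\alpha)\mathbf1$ equals one at the $\lfloor g(1-\alpha)\rfloor$ largest values of $w$, equals the fractional part of $g(1-\alpha)$ at the next, and vanishes elsewhere. The profiled objective is therefore differentiable at $b^*$, and $a'\xi>0$ implies $\hat b(\alpha)>b^*$.

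For $m=3$ and $g\equiv1\pmod3$ with $g\ge4$, this gives $\|a_1\|^2=\|a_2\|^2=2(n-p)/9$ and $a_1'a_2=n/9$. The bivariate normal orthant formula and the convexity of $\arcsin$ on $[0,1]$ yield

$$\mathrm{Prob}\big(\min_j\hat b_j>b^*\big)=\frac14+\frac1{2\pi}\arcsin\frac1{2(1-p/n)}\ge\frac13+\frac p{2\pi\sqrt3\,n}\ge\frac13+\frac p{11n}.$$

The statements about $\max_j\hat b_j$ follow on replacing $x$ by $-x$. $\square$

In the same design with any integer $g\ge2$, the function $\alpha\mapsto a'\xi$ is the linear interpolation of a bridge of length $g$. By (B2) it is positive throughout $(0,1)$ with probability $1/g=p/n$, as claimed in Remark 7.

## Appendix D. Proof of Theorem 8

Write $f_j:=f(q_j)$, and let

$$u_{nj}:=\frac{\Sigma^{-1}}{f_j\sqrt n}\sum_i(x_i-\mathbb Ex_i)\big(j/m-1\{\varepsilon_i\le q_j\}\big).$$

By the Central Limit Theorem, the $u_{nj}$ converge jointly in distribution to the points listed in (11). We use the standard local quadratic expansion of the quantile regression criterion (Pollard, 1991; Koenker, 2005, Section 4.2). After minimizing over the intercept, it reads

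$$\frac{D_{j/m}(b^*+y/\sqrt n)-D_{j/m}(b^*)}{f_j}=\frac12y'\Sigma y-y'\Sigma u_{nj}+o_p(1),\tag{D.1}$$

uniformly for $y$ in compact sets.

For probability weights $\nu$, let $M(\nu)$ be the set of $y$ minimizing $\sum_j\nu_jD_{j/m}(b^*+y/\sqrt n)/f_j$. By Proposition 1(i), the union of these sets is $\sqrt n(\mathcal E_m-b^*)$. Averaging (D.1) gives a quadratic with Hessian $\Sigma$ and minimizer $\sum\nu_ju_{nj}$, with a remainder that is uniform in $\nu$. By convexity there is therefore $\delta_n=o_p(1)$ such that, with probability tending to one, every $M(\nu)$ is nonempty and lies within distance $\delta_n$ of $\sum\nu_ju_{nj}$. This proves the convergence to (11).

Hausdorff convergence alone does not give (12), since $\mathcal E_m$ need not be convex. Let $P_n:=\mathrm{conv}\{Ru_{nj}\}$, and let $U_n$ be the closed ball of radius $\|R\|\delta_n$ about the origin. If $U_n$ misses $P_n$, then $Rb^*\notin R\,\mathcal E_m$.

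Suppose instead that $U_n\subset P_n$. A triangulation of $P_n$ supplies continuous weights $\nu(s)$ with $\sum\nu_j(s)Ru_{nj}=s$. The correspondence $s\mapsto s-RM(\nu(s))$ maps $U_n$ into itself, has a closed graph, and has nonempty compact convex values. By Kakutani's theorem it has a fixed point. There $0\in RM(\nu(s))$, so $Rb^*\in R\,\mathcal E_m$.

The limits of the $Ru_{nj}$ are positive multiples of the points of a nondegenerate Gaussian bridge in $\mathbb R^d$. Any $d$ of them are linearly independent w.p.1, so the origin is w.p.1 not on the boundary of their convex hull. One of the two cases above thus occurs with probability tending to one. Positive multiples do not affect whether the hull contains the origin, and (B1) gives the limit $c(m,d)$. $\square$
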